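# Gradient Coding for Arbitrary Straggler Patterns: The Worst-Case Price of Heterogeneity up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient coding lets a master recover a sum of partial gradients although some workers straggle. No code can beat the *coverage time*, the least time in which every data partition can be processed by a surviving worker. Wang, Guo, Tang, Li and Li showed that heterogeneous workers attain this time when any $s$ workers may straggle. In this paper the allowed straggler sets form an arbitrary family, and we require exact recovery under every allowed pattern without feedback. For every cluster of $m$ workers with given speeds and integer message budgets, we determine the worst-case ratio of optimal coded time to coverage time, within a factor $O(\log m)$ in each direction. The ratio is governed by an explicit index of the cluster. If each message has the length of one gradient and speeds differ by at most a factor $\rho$, the largest index has order $\min\{\sqrt\rho,m^{1/3}\}$. The upper bound comes from a new two-level linear code. The lower bound holds for all real linear codes and for all codes, linear or not, over finite alphabets. A loss of order $\sqrt\rho$ can occur even when stragglers are caused only by failures of racks and power domains. Finally, with messages of one gradient length, there is no loss at any speeds if the straggler model comes from a real-representable matroid, and only if it comes from a matroid.

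## I. Introduction

In distributed gradient descent, a master spreads a dataset over many workers and adds up their partial gradients. An iteration is delayed when a needed worker is slow or has failed. Gradient coding [2] removes this dependence by replicating the data and letting each worker send a short combination of its results.

Wang, Guo, Tang, Li and Li [1] extended gradient coding to workers of unequal speeds. To tolerate any $s$ stragglers, every partition must be processed $s+1$ times. They divide this work in proportion to speed and construct a code for the resulting placement. In their model, any placement that keeps the data covered can also be decoded, so fast workers are used to their full capacity.

Stragglers, however, are often correlated. Workers share hosts, racks and power supplies, and one fault can affect many of them [3]. The patterns to be tolerated then form a family that no single number $s$ describes. Coverage still gives a lower bound on the computation time. We ask how close a gradient code can come to that bound in a heterogeneous cluster.

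We call the worst ratio between the two, over all straggler models, the *price* of the cluster. It is governed by an index $h$, defined in (2), which is large exactly when the cluster contains a fast group and a much slower group that both have substantial total speed. Throughout, recovery must be exact for every allowed pattern, and workers receive no feedback within an iteration.

Our contributions are as follows, where $\ell=\lceil\log_2(4m)\rceil$.

- For every cluster and every straggler model, we construct a linear code whose time is at most $48\ell h$ times the coverage time (Theorem 3).
- For every cluster, we construct a straggler model in which every real linear code and every finite-alphabet code needs at least $h/(400\ell)$ times the coverage time (Theorem 6). With messages of one gradient length and speed ratio at most $\rho$, the largest price is therefore $\min\{\sqrt\rho,m^{1/3}\}$ up to logarithmic factors (Corollary 7).
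- We exhibit clusters that lose a factor $\Omega(\sqrt\rho)$ with such messages when each worker lies in one rack and one power domain, and any $s$ of these may fail, for a suitable $s$ (Theorem 9).
- With such messages, we show that the optimality result of [1] extends to every model given by a real-representable matroid. For every model not given by a matroid, it fails at some speeds (Theorem 10).

Section II reviews related work, and Section III formulates the problem. Section IV presents the code and the matching lower bound. Section V treats structured straggler models, and Section VI concludes.

## II. Related Work

We first discuss gradient codes and then the sources of our tools.

Tandon et al. [2] introduced gradient coding for identical workers and any $s$ stragglers. Ye and Abbe [4] traded extra replication for shorter messages by splitting the gradient into pieces, an idea that we use. After [1], Jahani-Nezhad and Maddah-Ali [5] found the optimal message length of linear codes for an arbitrary placement, and showed that it depends on the placement only through the minimum replication. Charalambides et al. [6] gave codes with binary coefficients. These works bound the number of stragglers, and [1] and [5] are the closest to ours. Ramamoorthy et al. [7] decode whenever the data is covered, but their master broadcasts the state of the cluster before the workers encode. Song and Choi [8] study approximate recovery in heterogeneous systems.

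Describing dependent failures by a family of sets is standard in distributed computing [9], and our coverage time is a weighted form of the load of Naor and Wool [10]. Our placement uses randomized rounding [18]. Its expansion property is similar to the one behind the majority scheme of Upfal and Wigderson [19].

Gradient codes are also related to secret sharing. The construction in Theorem 10(a) is Brickell's vector space scheme [11] applied as in share conversion [12], and it generalizes Lemma 2 of [1]. Lemma 4 is the entropy argument of Csirmaz [13] and Blundo et al. [14]. Brickell and Davenport [15] connected ideal secret sharing with matroids, and Martí-Farré and Padró [16] strengthened this connection using Seymour's excluded minors [17]. The last step of Theorem 10(b) follows [16]. These results bound share sizes for a fixed access structure. They do not directly bound computation time, because a gradient code may change the placement, add replicas and decode from extra sets. Our lower bounds allow all of these choices.

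## III. Problem Formulation

### A. The Framework

A *cluster* consists of workers $[m]=\{1,\dots,m\}$. Worker $i$ has a speed $c_i>0$, the fraction of the dataset that it processes per unit time. It also has a positive integer *budget* $t_i$, the length of its message in gradients. For a set $X$ of workers we write $c(X)=\sum_{i\in X}c_i$, and similarly for other quantities.

The dataset is divided into $k$ equal partitions, where the designer chooses $k$. The master wants $\mathbf g=\sum_{j=1}^k\mathbf g_j$, where $\mathbf g_j$ is the partial gradient of partition $j$. Partition $j$ is held by a set $S_j$ of workers, and the *load* of worker $i$ is $x_i=|\{j:i\in S_j\}|/k$.

A *straggler model* is a family $\mathcal F$ of subsets of $[m]$ that is closed under taking subsets, contains $\emptyset$, and does not contain $[m]$. Its members are the sets that may straggle together. A set outside $\mathcal F$ is *safe*. Thus $A$ is a possible set of survivors exactly when it meets every safe set. In [1], the safe sets are those with more than $s$ workers.

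### B. Gradient Coding Strategy

Each worker sends a function of the partial gradients that it holds. We consider two kinds of codes.

- In a *linear code*, $\mathbf g_j\in\mathbb R^d$, and worker $i$ sends at most $t_id$ linear forms. The designer chooses $d$, since a long gradient can be padded and cut into pieces.
- In a *finite-alphabet code*, $\mathbf g_j$ lies in a nontrivial finite abelian group $G$, and worker $i$ sends an arbitrary function with at most $|G|^{t_i}$ values.

A set of workers *decodes* if its messages determine $\mathbf g$. It *misses* partition $j$ if it is disjoint from $S_j$. A code is *robust* if every set that meets all safe sets decodes. The *time* of a code is $\max_i x_i/c_i$. Measuring the worst-case time of earliest decoding, as in [1], gives the same optimum, because workers that finish later can be relieved of their data.

### C. Problem Formulation

Let $T_{\rm code}$ be the infimum of the times of robust linear codes. In a robust code of either kind every $S_j$ is safe, so its time is at least the *coverage time*

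$$
T_{\rm cov}=\min_\mu\ \max_i\ \frac{\Pr_{S\sim\mu}[i\in S]}{c_i},\tag{1}
$$

where $\mu$ ranges over distributions on safe sets. With unlimited budgets, $T_{\rm cov}$ can be approached by sending all partial gradients. The *price* of a cluster is

$$
\Gamma=\max_{\mathcal F}\ T_{\rm code}/T_{\rm cov}.
$$

*Example 1.* Let three partitions be held by $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$, and take $d=1$ with unit budgets. If $\{1,3\}$ decodes, worker 3 must send a multiple of $\mathbf g_2+\mathbf g_3$. If $\{2,4\}$ decodes, worker 2 must send a multiple of $\mathbf g_1+\mathbf g_2$. Then $\{2,3\}$ holds all the data but does not decode.

Define the *heterogeneity index* of a cluster as

$$
h=\max\left\{1,\ \max_{P,Q}\ \min\left\{\sqrt{\frac{\min_{i\in P}c_i/t_i}{\max_{i\in Q}c_i}},\ \frac{c(P)}{\max_{i\in P}c_i},\ \frac{c(Q)}{\max_{i\in P}c_i}\right\}\right\},\tag{2}
$$

where $P$ and $Q$ range over nonempty sets of workers. If $h>1$, a maximizing pair consists of a fast group $P$ and a disjoint slow group $Q$, and

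$$
m\ge|Q|\ge\frac{h\max_{i\in P}c_i}{\max_{i\in Q}c_i}\ge h^3\min_i t_i.\tag{3}
$$

In particular, $h\le m^{1/3}$ always holds.

We use the following Chernoff bound [20, Thm. 4.4]. If $X$ is a sum of independent indicator variables, then

$$
\Pr[X\ge R]\le2^{-R}\qquad\text{for }R\ge6\,\mathbb EX.\tag{4}
$$

**Table I. Symbols**

| Symbol | Definition |
|---|---|
| $m$, $k$ | Numbers of workers and partitions |
| $c_i$, $t_i$, $x_i$ | Speed, budget and load of worker $i$ |
| $S_j$ | Workers holding partition $j$ |
| $T_{\rm cov}$, $T_{\rm code}$ | Coverage time and optimal coded time |
| $\Gamma$, $h$ | Price and heterogeneity index |
| $\ell$ | $\lceil\log_2(4m)\rceil$ |

## IV. Two-Level Gradient Coding Strategy

In this section we construct a code and then show that its guarantee is optimal for every cluster, up to logarithmic factors.

### A. The Design

Slow workers need small partitions. Fast workers need large ones, because their messages cannot resolve many unknowns. We therefore use two resolutions. Partitions may be about $h$ times too large for the slowest workers, and the fast workers process whole blocks of about $h$ partitions.

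We first set aside the workers that can afford the whole dataset and trim the extremes of the rest. Write $y_i=T_{\rm cov}c_i$ and $p_i=2y_i$.

**Lemma 1.** *There are disjoint sets $U,V$ of workers, a distribution $\nu$ on safe subsets of $U\cup V$, and a number $a>1/(2m)$ such that:*

1. *$y_i\ge1/(4h)$ for $i\in U$;*
2. *$\Pr_{S\sim\nu}[i\in S]\le p_i$ and $a\le p_i\le h^2a\,t_i$ for $i\in V$.*

*Proof.* Let $U=\{i:y_i\ge1/(4h)\}$. Order the other workers by increasing $y_i$, and let $Q_0$ be the longest prefix with $y(Q_0)\le1/4$. Order the same workers by decreasing $y_i/t_i$, and let $P_0$ be the longest prefix with $y(P_0)\le1/4$. Put $V=[m]\setminus(U\cup P_0\cup Q_0)$.

A set drawn from an optimal $\mu$ in (1) contains $i$ with probability at most $y_i$. It therefore avoids $P_0\cup Q_0$ with probability at least $1/2$. Let $\nu$ be $\mu$ conditioned on this event. Its marginals are at most $p_i$.

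If $V$ is empty, take $a=1$. Otherwise extend $P_0$ and $Q_0$ by the next worker in their respective orders, obtaining $P$ and $Q$. Then $y(P),y(Q)>1/4>h\max_{i\in P}y_i$. For this pair, the last two terms of the minimum in (2) exceed $h$, so the first term is at most $h$. Every $i\in V$ thus satisfies

$$
y_i\ge\max_{j\in Q}y_j,\qquad y_i/t_i\le\min_{j\in P}y_j/t_j\le h^2\max_{j\in Q}y_j.
$$

Take $a=2\max_{j\in Q}y_j$, which exceeds $1/(2m)$ because $y(Q)>1/4$. ∎

Divide the dataset into $N$ *blocks* of $b$ partitions each, where

$$
b=\lceil h\rceil,\qquad N=\left\lceil\frac1{16h^2a}\right\rceil,\qquad k=bN.
$$

These choices give

$$
k\le2h+\frac m{4h}\le3m,\qquad\frac1k\le16ha,\qquad(N-1)h^2a\le\frac1{16}.\tag{5}
$$

For every partition, draw $2\ell$ sets from $\nu$, with all draws independent. We call them the *tickets* of the partition. Let $n_i$ be the total number of tickets containing worker $i$. A set $R\subseteq V$ *captures* a partition if it meets at least $\ell$ of its tickets.

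**Lemma 2.** *With probability at least $1/2$, both of the following hold.*

- *(P1): $n_i\le\ell\max\{1,12kp_i\}$ for every $i\in V$.*
- *(P2): every $R\subseteq V$ with $p(R)\le1/16$ captures at most $|R|$ partitions.*

*Proof.* We have $\mathbb En_i\le2\ell kp_i$. By (4), property (P1) fails with probability at most $m2^{-\ell}\le1/4$.

Fix a nonempty $R$ with $p(R)\le1/16$. It meets a given ticket with probability at most $1/16$. Hence it captures a given partition with probability at most $\binom{2\ell}{\ell}16^{-\ell}\le4^{-\ell}\le1/(16m^2)$, independently over partitions. Since $k\le3m$, it captures more than $|R|$ partitions with probability at most $(3/(16m))^{|R|+1}$. The empty set captures nothing. So (P2) fails with probability at most

$$
\sum_{u\ge1}m^u\left(\frac3{16m}\right)^{u+1}<\frac14.\qquad∎
$$

Call $i\in V$ *fine* if $12kp_i\le t_i$, and *coarse* otherwise. Take $d$ divisible by $\ell$, cut each $\mathbf g_j$ into equal pieces $\mathbf g_j^{(0)},\dots,\mathbf g_j^{(\ell-1)}$, and define $f_j(z)=\sum_e\mathbf g_j^{(e)}z^e$. The *sum of a block* is the sum of its partial gradients.

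**Algorithm 1: Two-Level Coding Scheme**

1. Obtain $U,V,\nu,a$ from Lemma 1. Draw the tickets, numbered $1,\dots,2\ell$ within each partition.
2. Each worker in $U$ holds all the data and sends $\mathbf g$.
3. A fine worker holds every partition that has a ticket containing it. If it lies in ticket $u$ of partition $j$, it sends $f_j(u)$.
4. A coarse worker $i$ holds every block in which some ticket contains it. It sends $t_i$ linear combinations of the sums of these blocks, with coefficients drawn independently and uniformly from $(0,1)$.
5. All other workers are idle.

**Theorem 3.** *For every cluster and every straggler model, with probability at least $1/2$, Algorithm 1 produces a robust linear code that respects the budgets, uses at most $3m$ partitions, and has time at most $48\ell h\,T_{\rm cov}$. Hence $\Gamma\le48\ell h$.*

*Proof.* Assume (P1) and (P2). We check the budgets, the loads and robustness in turn.

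*Budgets.* By (P1), a fine worker sends at most $\ell t_i$ vectors of length $d/\ell$. The other workers respect their budgets by construction.

*Loads.* A worker in $U$ has load $1\le4hy_i$. By (P1), (5) and $a\le p_i$, a fine worker has load at most

$$
n_i/k\le\ell\max\{1/k,12p_i\}\le16\ell hp_i.
$$

A coarse worker has $12kp_i>1$, so its load is at most

$$
n_i/N\le12\ell bp_i\le24\ell hp_i.
$$

In every case $x_i\le48\ell h\,T_{\rm cov}c_i$.

*Robustness.* Let $A$ meet every safe set. If $A$ meets $U$, the master receives $\mathbf g$. Otherwise $A\cap V$ meets every ticket, since tickets are safe.

Call a partition *easy* if at least $\ell$ of its tickets contain a fine worker of $A$. For an easy partition $j$, the master receives $\ell$ values of $f_j$ at distinct points and recovers $\mathbf g_j$. In every other partition, more than $\ell$ tickets contain a coarse worker of $A$. Call a block *hard* if it contains a partition that is not easy. The master knows the sum of every block that is not hard.

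Let $J$ be a set of hard blocks, and let $R$ consist of the coarse workers of $A$ that hold a block of $J$. We claim that $t(R)\ge|J|$. Otherwise $t(R)\le N-1$, and Lemma 1 and (5) give

$$
p(R)\le h^2a\,t(R)\le1/16.
$$

The set $R$ captures a partition in each block of $J$. So (P2) gives $|J|\le|R|\le t(R)$, a contradiction.

By Hall's theorem, we can match the hard blocks to distinct combinations sent by coarse workers of $A$, each involving its matched block. Subtract the known block sums from these combinations. The result is a square linear system in the sums of the hard blocks. Each entry of its matrix is zero or a separate random coefficient, and all diagonal entries are of the second kind. Its determinant is therefore a nonzero polynomial in the coefficients. With probability 1, these determinants are nonzero for all of the finitely many sets $A$. The master then recovers every block sum, and hence $\mathbf g$. ∎

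### B. Optimality

We first state the entropy argument of [13], [14] in the form that we need.

**Lemma 4.** *Consider a linear or finite-alphabet code and a set $Y$ that decodes. Let $Y_1,\dots,Y_n\subseteq Y$ and $\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_n$ be sets of workers. Suppose that, for every $r$, the set $Y_r\cup Z_r$ decodes and $Y_r\cup Z_{r-1}$ misses a partition. Then $t(Y)\ge n$. If $Z_n$ also misses a partition, then $t(Y)\ge n+1$.*

*Proof.* Identify a set of workers with its messages. For a finite-alphabet code, take the $\mathbf g_j$ independent and uniform, and let $H$ be entropy divided by $\log|G|$. For a linear code, let $H$ be the dimension of the span of the linear forms, divided by $d$. In both cases $H$ is monotone and submodular, so conditional entropy and mutual information obey the usual chain rules and are nonnegative. Moreover $H(Y)\le t(Y)$. We have $H(\mathbf g\mid X)=0$ if $X$ decodes, and $H(\mathbf g\mid X)=1$ if $X$ misses a partition. Therefore

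$$
\begin{aligned}
H(Y\mid Z_{r-1})-H(Y\mid Z_r)&=I(Y;Z_r\mid Z_{r-1})\\
&\ge I(Y;Z_r\mid Y_r,Z_{r-1})\\
&\ge H(\mathbf g\mid Y_r,Z_{r-1})=1.
\end{aligned}
$$

The first inequality follows from the chain rule, since $Y_r\subseteq Y$. The second holds because $Y$ and $Y_r\cup Z_r$ each determine $\mathbf g$. Summing gives $t(Y)\ge n+H(Y\mid Z_n)$, and $H(Y\mid Z_n)\ge H(\mathbf g\mid Z_n)$. ∎

Next we show how to find a long sequence of this kind in any placement with small loads. A *pattern system* consists of pairwise disjoint sets of workers, called *fast units* and *slow units*, together with a nonempty set $E_v$ of fast units for each slow unit $v$. We call $E_v$ the *pattern* of $v$, and count patterns with multiplicity. For a set $X$ of fast units, let $A(X)$ be the union of the fast units outside $X$ and the slow units $v$ with $E_v\subseteq X$.

**Lemma 5.** *Let $Y$ be the union of the fast units of a pattern system, and let every slow unit have total speed at most $\sigma$. Consider a linear or finite-alphabet code with time $T$ in which every $A(X)$ decodes. If every set of at most $2Tc(Y)$ fast units contains at most $\Lambda$ patterns, then*

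$$
2\Lambda\sigma T\,t(Y)\ge1.
$$

*Proof.* The set $Y=A(\emptyset)$ decodes. Let $X_j$ be the set of fast units that meet $S_j$. The average of $|X_j|$ over the partitions is at most $Tc(Y)$. So at least half of the partitions satisfy $|X_j|\le2Tc(Y)$, and we call these *good*.

Start with $Z_0=\emptyset$. At step $r$, choose a good partition $j$ that $Z_{r-1}$ misses, and stop if there is none. Let $Y_r$ be the union of the fast units outside $X_j$. Obtain $Z_r$ from $Z_{r-1}$ by adding the slow units whose patterns lie in $X_j$. Then $Y_r\cup Z_{r-1}$ misses $j$, while $Y_r\cup Z_r\supseteq A(X_j)$ decodes. In particular $Z_r$ holds $j$, so the process stops after some number $n$ of steps.

Each step adds at most $\Lambda$ slow units, and each of them holds at most a fraction $\sigma T$ of the partitions. Since $Z_n$ holds every good partition, $n\Lambda\sigma T\ge1/2$. Lemma 4 gives $n\le t(Y)$. ∎

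**Theorem 6.** *For every cluster there is a straggler model in which every robust linear or finite-alphabet code has time at least $h\,T_{\rm cov}/(400\ell)$. Consequently,*

$$
\frac{h}{400\,\ell}\le\Gamma\le48\,\ell h.
$$

*Proof.* We may assume $h\ge400\ell$, since every robust code has time at least $T_{\rm cov}$. Let $P,Q$ attain (2), and put

$$
c^*=\max_{i\in P}c_i,\qquad q=\max_{i\in Q}c_i,\qquad K=\left\lfloor\frac h{2\ell}\right\rfloor,\qquad M=\left\lfloor\frac{hc^*}{2q}\right\rfloor.
$$

Then $K\ge h/(4\ell)$ and $M\ge hc^*/(4q)\ge h^3/4$. In particular $M/K\ge\ell$.

*Units.* Since $c(P)\ge hc^*\ge2c^*\ell K$, we can greedily form $\ell K$ fast units from $P$, each with total speed in $[c^*,2c^*)$. Since $c(Q)\ge2qM$, we can form $M$ slow units from $Q$, each with total speed in $[q,2q)$. Every $i\in P$ has $t_i\le c_i/(h^2q)$, so the union $Y$ of the fast units satisfies

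$$
c(Y)\le2c^*\ell K\le hc^*,\qquad t(Y)\le\frac{c^*}{hq}.\tag{6}
$$

*Patterns.* Arrange the fast units in $\ell$ rows of $K$. Each pattern takes one uniformly random unit from every row, with all choices independent. We show that the following two properties hold together with positive probability:

- (a) every fast unit lies in at most $6M/K$ patterns;
- (b) every set of at most $\ell K/4$ fast units contains at most $K$ patterns.

By (4), property (a) fails with probability at most $m2^{-6M/K}\le1/4$. For (b), fix a set of at most $\ell K/4$ fast units. By the inequality of arithmetic and geometric means, it contains a given pattern with probability at most $4^{-\ell}$. There are at most $2^{\ell K}$ such sets, and $M\le m\le2^\ell$. So (b) fails with probability at most

$$
2^{\ell K}(M4^{-\ell})^{K+1}\le2^{-\ell}\le1/4.
$$

Fix patterns with both properties.

*The model.* Declare a set safe if, for some slow unit $v$, it meets $v$ and every fast unit of $E_v$. Every $A(X)$ meets every safe set. Indeed, for each $v$, the set $A(X)$ contains either all of $v$ or all of some unit of $E_v$.

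*Coverage time.* Choose $v$ uniformly. From $v$ and from each unit of $E_v$, choose one worker with probability proportional to its speed. The resulting set is safe. By (a),

$$
T_{\rm cov}\le\max\left\{\frac1{Mq},\frac6{Kc^*}\right\}=\frac6{Kc^*}.
$$

*Coded time.* Suppose that a robust code has time $T\le1/(16c^*)$. By (6), $2Tc(Y)\le\ell K/4$. Lemma 5 then applies with $\Lambda=K$ and $\sigma=2q$, and gives

$$
1\le4KqT\cdot\frac{c^*}{hq}\le\frac K{4h}<1.
$$

This is a contradiction. Every robust code therefore has $T/T_{\rm cov}>K/96\ge h/(384\ell)$. The upper bound on $\Gamma$ is Theorem 3. ∎

**Corollary 7.** *Consider clusters of $m$ workers in which all budgets equal $t$ and speeds differ by at most a factor $\rho$. Put*

$$
h_0=\max\left\{1,\ \min\left\{\sqrt{\rho/t},\ (m/t)^{1/3}\right\}\right\}.
$$

*Every such cluster has $\Gamma\le48\ell h_0$, and some such cluster has $\Gamma\ge h_0/(1600\ell)$.*

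*Proof.* Equations (2) and (3) give $h\le h_0$. By Theorem 6, it remains to find a cluster with $h\ge h_0/4$. Any cluster will do if $h_0<2$. Otherwise let $u=\lfloor h_0/2\rfloor$, give $u$ workers speed $tu^2\le\rho$, and give the remaining $m-u\ge tu^3$ workers speed 1. These two groups show that $h\ge u\ge h_0/4$. ∎

Bandwidth can remove the polynomial loss. If $t_i\ge c_i/\min_jc_j$ for every worker, then $h=1$.

Theorem 3 also applies to inaccurate speed estimates, which motivated the group-based scheme of [1].

**Corollary 8.** *Let $\mathcal U$ be any set of speed vectors, with zero entries allowed. Suppose that under some placement, for every vector in $\mathcal U$, the workers that finish their entire load by time $T$ hold all the data. Then a single linear code with unit budgets can be decoded by time $48\ell m^{1/3}T$ for every vector in $\mathcal U$.*

*Proof.* Let $x_i$ be the loads of the placement, and discard the workers with $x_i=0$. Apply Theorem 3 with speeds $x_i$, taking the supersets of the sets $S_j$ as the safe sets. The coverage time is at most 1, so the new loads are at most $48\ell m^{1/3}x_i$. The workers that previously finished by time $T$ now finish by time $48\ell m^{1/3}T$. They meet every safe set, so they decode. ∎

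## V. Structured Straggler Models

The model in Theorem 6 was designed for the proof. We now show that the square-root loss also occurs with ordinary failure domains, and then ask which models have no loss at all.

### A. Racks and Power Domains

Suppose that every worker belongs to one rack and one power domain, both called *domains*. A set of workers may straggle if it lies in the union of at most $s$ domains.

**Theorem 9.** *For all positive integers $\rho$ and $t$, there is a cluster of $O(\rho^8)$ workers with speeds in $\{1,\rho\}$ and budgets $t$, together with an assignment to domains and a value of $s$, such that every robust linear or finite-alphabet code has time at least $\frac1{36}\sqrt{\rho/t}\;T_{\rm cov}$.*

*Proof.* Let $K=16\rho^4$. Take a bipartite multigraph with $K$ vertices on each side and $K\rho$ independent uniform edges. By (4), some degree exceeds $6\rho$ with probability at most $2K2^{-6\rho}\le1/2$. The probability that some nonempty set of $u\le\sqrt\rho$ vertices spans at least $2u$ edges is at most

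$$
\sum_{1\le u\le\sqrt\rho}(2K)^u\left(\frac{\rho u^2}K\right)^{2u}\le\sum_{u\ge1}\left(\frac{2\rho^4}K\right)^u=\frac17.
$$

Fix a graph in which neither event occurs.

Each vertex $v$ gives three domains $v^0,v^1,v^2$. On the left side, $v^0$ is a power domain and the other two are racks. On the right side the types are reversed. We create the following workers:

- for each vertex $v$, one *fast worker* of speed $\rho$ in $v^0$ and $v^2$;
- for each vertex $v$, a set of $K$ *guards* of speed $\rho$ in $v^0$ and $v^1$;
- for each edge $vw$, one *slow worker* of speed 1 in $v^1$ and $w^1$.

Each of these $O(K^2)$ workers lies in one rack and one power domain. Put $s=2K$.

Choose a uniform edge $vw$. Take its slow worker, the fast workers of $v$ and $w$, and a uniform guard of every other vertex. No two of these $2K+1$ workers share a domain, so they form a safe set. The degree bound gives $T_{\rm cov}\le6/(K\rho)$.

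Regard each fast or slow worker as a unit, and let the pattern of an edge be its two ends. For a vertex set $X$, let the domains $v^0$ for $v\in X$ and $v^1$ for $v\notin X$ fail. These are $s$ domains, and the survivors are exactly $A(X)$. Thus every $A(X)$ decodes in a robust code.

Write the time of such a code as $T=\gamma/(K\rho)$. The set $Y$ of fast workers has $2Tc(Y)=4\gamma$ and $t(Y)=2Kt$. If $4\gamma\le\sqrt\rho$, then Lemma 5 with $\Lambda=8\gamma$ and $\sigma=1$ gives $32\gamma^2t/\rho\ge1$. Otherwise $\gamma>\sqrt\rho/4$. In both cases $\gamma\ge\sqrt{\rho/t}/6$, and $T/T_{\rm cov}\ge\gamma/6$. ∎

### B. Models Without Loss

Call a straggler model *matroidal* if there is a matroid on $\{0\}\cup[m]$ in which a subset of $[m]$ spans $0$ exactly when it is safe. Call it *linear* if this matroid can be represented by real vectors $\mathbf v_0,\dots,\mathbf v_m$. The model of [1] is linear, with vectors in general position in $\mathbb R^{s+1}$. So is the failure of any $s$ of a collection of disjoint racks, since the workers of a rack can share a vector.

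**Theorem 10.** *Let all budgets equal 1.*

*(a) If a straggler model is linear, then $T_{\rm code}=T_{\rm cov}$ for every speed vector.*

*(b) If $T_{\rm code}=T_{\rm cov}$ for every speed vector, then the model is matroidal.*

*Proof.* (a) Take any placement in which every $S_j$ is safe, and write $\mathbf v_0=\sum_{i\in S_j}b_{ij}\mathbf v_i$. Worker $i$ sends $\tilde{\mathbf g}_i=\sum_{j:i\in S_j}b_{ij}\mathbf g_j$. For $F\in\mathcal F$, choose a linear functional $\varphi$ with $\varphi(\mathbf v_0)=1$ that vanishes on $\mathbf v_i$ for all $i\in F$. Then $\sum_{i\notin F}\varphi(\mathbf v_i)\tilde{\mathbf g}_i=\mathbf g$. Such placements realize every rational distribution in (1), which proves the claim.

(b) Suppose that the model is not matroidal. Seymour's theorem [17] (see also [16]) states that $[m]$ then splits into sets $\Omega,U,D$ such that the minimal $C\subseteq\Omega$ with $C\cup U$ safe form, after relabeling, one of the families in Table II. Here $\Omega$ is the union of the members of the family.

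**Table II. Seymour's excluded minors and the sets used in Lemma 4**

| Family | $Y$ | $Y_1$ | $Z_1$ | $Y_2$ | $Z_2$ |
|---|---|---|---|---|---|
| $\{1,2\},\{2,3\},\{3,4\}$ | $2,3$ | $3$ | $1$ | $2$ | $1,4$ |
| $\{1,2\},\{2,3\},\{2,4\},\{3,4\}$ | $2,3$ | $2$ | $4$ | $3$ | $1,4$ |
| $\{1,3,4\},\{2,3\},\{2,4\}$ | $2,3$ | $2$ | $1$ | $3$ | $1,4$ |
| $\{1,\dots,r\},\{\ast,1\},\dots,\{\ast,r\}$, with $r\ge3$ | $\ast,1$ | $\ast$ | $2$ | $1$ | $2,\dots,r$ |

Let $C_1,\dots,C_n$ be the members of the family. In each row their indicator vectors are linearly independent. There are also positive weights $w_i$ on $\Omega$ under which all members have the same weight $W$. We take all weights equal to 1, except that $w_2=2$ in the third row and $w_\ast=r-1$ in the fourth.

Let $\bar x$ be the average of the indicator vectors. Give worker $i\in\Omega$ speed $\bar x_i$, the workers of $U$ speed 1, and the workers of $D$ speed $\varepsilon>0$. The safe sets $C_e\cup U$ show that $T_{\rm cov}\le1$. By assumption there is a robust code with time at most $1+\varepsilon$.

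Along a subsequence as $\varepsilon\to0$, the distribution of $S_j$ for uniform $j$ converges to that of a random safe set $S$. This set avoids $D$ and satisfies $\Pr[i\in S]\le\bar x_i$ on $\Omega$. Hence $S\cap\Omega$ always contains some $C_e$, while its expected weight is at most $\sum_iw_i\bar x_i=W$. It follows that $S\cap\Omega$ always equals some $C_e$, and that its marginals equal $\bar x$. By linear independence, each $C_e$ occurs with probability $1/n$.

For small $\varepsilon$ in this subsequence, the code therefore has partitions $j_1,\dots,j_n$ with $S_{j_e}\cap\Omega=C_e$ and $S_{j_e}\cap D=\emptyset$. Restrict the code to these partitions by setting all other partial gradients to zero. The workers of $D$ now send constants. If $A\subseteq\Omega$ meets every $C_e$, then $A\cup D$ meets every safe set, so $A$ decodes in the restricted code.

In each row of Table II, the sets $Y$, $Y_1\cup Z_1$ and $Y_2\cup Z_2$ meet every member. Each of $Y_1$, $Y_2\cup Z_1$ and $Z_2$ is disjoint from some member. Lemma 4 applied to the restricted code gives $t(Y)\ge3$, whereas $t(Y)=2$. This is a contradiction. ∎

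## VI. Conclusion

When stragglers are limited only by their number, a heterogeneous cluster can decode as fast as it can cover the data. Under general straggler models, heterogeneity can cost a polynomial factor. We determined the worst-case factor for every cluster up to logarithmic terms and gave a two-level code that attains it. With messages of one gradient length, the largest factor has order $\min\{\sqrt\rho,m^{1/3}\}$ up to those terms.

The two bounds in Theorem 6 differ by a factor $O(\log^2m)$, and we have not optimized their constants. Theorem 10 leaves open which matroidal models that are not linear have no loss. Our lower bounds do not cover approximate recovery, or randomized codes that need only succeed with high probability on each fixed pattern. The construction assumes exact arithmetic, and we have not evaluated it experimentally.
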